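\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Quadratic Barrier in Compressive Phase Retrieval\\ Holds for Every Small Semidefinite Objective}
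\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-sparse vector in $\R^n$ is determined by $O(k)$ generic phaseless measurements, but the standard semidefinite relaxation needs about $k^2$ Gaussian ones. Li and Voroninski asked whether another convex program could do better. We prove that, up to logarithmic factors, no objective with a polynomial-size semidefinite representation does. If the representation has size $R\ge n$, then exact recovery of a random sparse vector requires on the order of $\min(n,k^2/\log^5R)$ measurements. The bound is unconditional, the measurements are noiseless, and the coefficients of the program are unrestricted. The barrier persists for objectives designed after seeing the sensing vectors, provided that recovery must succeed with high probability when a fixed fraction of the measurements is erased at random. Without erasures, such objectives can simulate arbitrary neural networks. We also prove a barrier for finding the sparsest element in a subspace. The proofs transfer both dual certificates and feasible points between distributions that low-degree functions cannot distinguish.
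\end{abstract}

\section{Introduction}

Let $\x_0\in\R^n$ be a unit vector with $k$ nonzero entries, let $\z_1,\dots,\z_m$ be independent standard Gaussian vectors, and let $b_i=\ip{\z_i}{\x_0}^2$. We ask how large $m$ must be for $\X_0=\x_0\x_0^t$ to be the unique solution of
\begin{equation}\label{program}
\min f(\X)\ \text{ subject to }\ \X\succeq0,\quad \ip{\X}{\z_i\z_i^t}=b_i\ \text{ for all } i,
\end{equation}
when the convex objective $f$ may be chosen freely.

Hand \cite{H} studied rank-one programs with a general convex objective and gave conditions under which a minimizer has a dual certificate. One of his motivations was negative results: a program can be shown to fail by showing that its certificates do not exist. That method has been applied to \eqref{program} for particular objectives. In this paper, we apply it at once to all objectives for which \eqref{program} is a semidefinite program of moderate size.

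\subsection{Two Sparse Recovery Problems}

Our main problem is compressive phase retrieval. The usual objective is $f(\X)=\|\X\|_1+\lambda\tr\X$, where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm \cite{OYDS}. Li and Voroninski \cite{LV} proved that it succeeds for a suitable $\lambda$ when $m\gtrsim k^2\log n$. For flat signals and $m\lesssim n/\log n$, they proved that it needs $m\gtrsim k^2/\log^2n$, although $4k-1$ generic measurements determine $\x_0$ up to sign. They asked whether other convex programs can narrow this gap. Oymak et al.\ \cite{OJFEH} showed that other ways of combining the two norms do not. On the other hand, there is an atomic norm that needs only $O(k\log(en/k))$ measurements \cite[Theorem 1 and Remark 6]{MRD}, but no efficient way to optimize it is known. A lower bound for general $f$ must therefore involve the complexity of $f$.

Our second problem is to find the sparsest element in the subspace orthogonal to given vectors $\z_i$. Its lifted form is
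\begin{equation}\label{subspace}
\min f(\X)\ \text{ subject to }\ \X\succeq0,\quad \tr\X=1,\quad \ip{\X}{\z_i\z_i^t}=0\ \text{ for all } i.
\end{equation}
The case $f=\|\cdot\|_1$ is the main example of \cite{H}. Its square-root sparsity barrier is discussed in \cite{QSW}.

\subsection{Semidefinite Size and Certificates}

A convex set has \emph{size} at most $R$ if it is an affine image of $\{\B\in\mathcal L:\B\succeq0\}$, where $\mathcal L$ is an affine space of symmetric matrices of order at most $R$. Affine images and affine sections do not increase size. The size of a product or an intersection is at most the sum of the sizes.

An \emph{objective} is a convex function $f:\Sym^n\to\R\cup\{+\infty\}$ that is finite at $\x\x^t$ for all $k$-sparse unit vectors $\x$. Its size is that of its epigraph. For example, $\|\X\|_1+\lambda\tr\X$ has size $O(n^2)$. An objective may contain auxiliary variables and extra constraints, and it may depend on $n$, $k$ and $m$. We assume no symmetry and no bound on its coefficients.

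A set of small size has bounded certificates for all of its valid inequalities. The following statement combines the factorization theorem of \cite{GPT} with a rescaling as in \cite{BDP}.

\begin{theorem}\label{thm:factor}
Let $K\neq\emptyset$ have size at most $R$. There is a semialgebraic map $\y\mapsto\B(\y)\succeq0$ on $K$, with matrices of order at most $R+1$ and $\tr\B(\y)\le1$, that has the following property. Every affine function $\alpha$ with $0\le\alpha\le1$ on $K$ satisfies
\[
\alpha(\y)=\ip{\Q_\alpha}{\B(\y)}\quad\text{for all }\y\in K,
\]
where $\Q_\alpha\succeq0$ is semialgebraic in $\alpha$ and $\tr\Q_\alpha\le R+1$.
\end{theorem}

\subsection{Main Results}

Throughout, $\x_0$ is a \emph{random $k$-sparse unit vector}: its support is uniform, and it is uniform on the unit sphere of that support. We call $\X$ a \emph{competitor} if
\[
\X\succeq0,\qquad \tr\X=1,\qquad \X\x_0=0,\qquad f(\X)\le f(\X_0).
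\]
If some competitor is feasible, then $\X_0$ is not the unique minimizer. For $R\ge n\ge2$, let
\[
m_*=\min\left(n,\ \frac{k^2}{\log^5R}\right).
\]

\subsubsection{Objectives chosen in advance}

\begin{theorem}\label{thm:fixed}
For every $\beta>0$ there is a $c>0$ with the following property. If $k\le m\le c\,m_*$ and $f$ is an objective of size at most $R$, then \eqref{program} has a feasible competitor with probability at least $1-\beta$.
\end{theorem}

Recovery is possible with $O(k^2\log n)$ measurements by \cite{LV}, and with $O(n)$ measurements by \cite{CL}. Hence the best sample complexity among all objectives of polynomial size is $\min(n,k^2)$, up to logarithmic factors. More generally, recovery with $k\le m\le cn$ measurements requires $R\ge\exp\big((ck^2/m)^{1/5}\big)$.

\subsubsection{Objectives designed from the sensing vectors}

In practice the sensing vectors are known before the signal is measured, and they could be used to design $f$. Our main theorem allows this, with no limit on the cost of the design. For $0<p<1$, let
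\[
\psi(p)=\max_{0\le q\le1}(q^p-q)=(1-p)\,p^{p/(1-p)}.
\]
Note that $\psi(p)\ge(1-p)/e$, that $\psi(1/2)=1/4$, and that $\psi(p)\to1$ as $p\to0$.

\begin{theorem}\label{thm:designed}
For every $0<p<1$ and $\beta>0$ there is a $c>0$ such that, if $k\le m\le c\,m_*$, then with probability at least $1-\beta$ the vectors $\z_1,\dots,\z_m$ have the following property.

Let $f$ be any objective of size at most $R$. Draw $\x_0$, and keep each measurement independently with probability $p$. Then, with probability at least $\psi(p)-\beta$, some competitor satisfies all of the kept measurements exactly.
\end{theorem}

Thus, below the barrier, no small program recovers the signal with probability tending to one when one percent of its measurements are lost. The next example explains the role of the erasures. It adapts the classical simulation of circuits by linear programs \cite{DLR}.

\begin{example}\label{ex:network}
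Fix the $\z_i$. Consider any network of $s$ rectified linear units, of any depth, with input $\bb$ and output $h(\bb)\in\R^n$. There is an objective of size $O(s+n^2)$ with the following property. Whenever $h(\bb)$ is the indicator vector of the support of $\x_0$, the matrix $\X_0$ minimizes \eqref{program}, and all minimizers vanish outside that support.
\end{example}

To see this, write the units as $u_j=\max(0,\alpha_j)$, where $\alpha_j$ is affine in $\bb$ and in the earlier units. Substitute $b_i=\ip{\X}{\z_i\z_i^t}$, and append the $n$ units $\max(0,X_{aa}-h_a)$. Let $f(\X)$ be the minimum of $\sum_j\Lambda^{-j}v_j$ subject to $v_j\ge0$ and $v_j\ge\alpha_j(\X,v_1,\dots,v_{j-1})$. Raising $v_j$ by $\sigma$ above its least allowed value changes the later units by at most a constant times $\sigma$. Hence $f=\sum_j\Lambda^{-j}u_j$ if $\Lambda$ is large. On the feasible set the first $s$ units are constant, and the last $n$ vanish at $\X_0$. So the minimizers are the feasible $\X$ with $X_{aa}\le h_a$ for all $a$, which proves the claim.

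When $m\gtrsim k$, the only feasible matrix on the correct support is $\X_0$, with high probability \cite{CL}. A barrier for designed objectives without erasures would therefore give a superpolynomial lower bound for networks of unrestricted depth.

\subsubsection{The sparsest element in a subspace}

\begin{theorem}\label{thm:subspace}
Given $\x_0$, let $\z_1,\dots,\z_m$ be independent with law $N(0,\I-\x_0\x_0^t)$. For every $\beta>0$ there is a $c>0$ with the following property. If $k\le m\le c\,m_*$ and $f$ is a fixed objective of size at most $R$, then with probability at least $1-\beta$ some competitor satisfies $\ip{\X}{\z_i\z_i^t}\le1/R$ for all $i$.
\end{theorem}

Since $R$ is only an upper bound on the size, the tolerance can be taken as small as $\exp\big(-(ck^2/m)^{1/5}\big)$.

\subsubsection{A two-sided comparison of feasibility}

These theorems follow from a general comparison. Let $\nu=\nu_0^{\otimes m}$ be a product probability measure on $\Omega^m$. A function has \emph{degree} at most $D$ if it is a sum of bounded measurable functions that each depend on at most $D$ coordinates. A probability measure $\mu$ is \emph{$(D,\Delta)$-close} to $\nu$ if
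\[
|\E_\mu g-\E_\nu g|\le\Delta\|g\|_{L^2(\nu)}\quad\text{for all $g$ of degree at most }D.
\]
For $0<p\le1$, let $\mu_p$ and $\nu_p$ be the laws obtained by keeping each coordinate independently with probability $p$ and otherwise replacing it by the erasure symbol $*$.

Each coordinate will impose linear equations. Let $\A(\omega)$ be the matrix formed by stacking measurable blocks $\A_1(\omega_1),\dots,\A_m(\omega_m)$, where $\A_i(*)=0$.

\begin{theorem}\label{thm:compare}
For every $0<\theta<1$ there is a $C_\theta$ with the following property. Let $R\ge2$. Let $K\ne\emptyset$ have size at most $R$ and lie in the ball of radius $R$ about the origin. Suppose that $\A(\omega)$ has at most $R$ rows, at most $R$ columns, and operator norm at most $R$. Define
\[
F=\{\omega:\A(\omega)\y=0\text{ for some }\y\in K\},\qquad
F'=\{\omega:|\A(\omega)\y|<1/R\text{ for some }\y\in K\}.
\]
If $\mu$ is $(D,\Delta)$-close to $\nu$ and $D\ge C_\theta\log^5R$, then for all $0<p\le1$,
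\begin{align}
\mu_p(F)&\le\nu_{\theta p}(F')+\Delta+1/R,\label{first}\\
\nu_p(F)&\le\mu_{\theta p}(F')+\Delta+1/R.\label{second}
\end{align}
\end{theorem}

\subsection{Discussion}

The results show that the quadratic barrier is not a defect of the $\ell_1$ and trace norms. It is shared by every objective that a small semidefinite program can express.

We now compare the method with earlier work. Approximating semidefinite factors by low-degree squares is due to Lee, Raghavendra and Steurer \cite{LRS}. Exponential or nearly exponential size bounds were recently proved for matching \cite{OAI} and for constraint satisfaction \cite{KL,BI}. Of these, \cite{BI} appears closest in method, since it combines bounded independence, noise and low-degree approximation. We claim no novelty for that general strategy. Lower bounds for linear programs were derived from planted distributions in \cite{BR}, and a general link between low-degree tests and sum-of-squares was conjectured in \cite{HKPRSS}. Our notion of degree is the samplewise degree of \cite{BBHLS}. Low-degree calculations for versions of our two problems appear in \cite{AV,DKWB}.

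Recovery calls for two further ideas. First, additive noise would destroy the equations in \eqref{program}, so we smooth by erasing and refilling measurements. Erasing preserves dual certificates and refilling preserves feasible points. Second, once $f$ depends on the sensing vectors, the data cannot be treated as independent of the program. We use \eqref{first} to pass from sparse signals to independent data, and \eqref{second} to return to a different sparse signal. Between these steps we move into the interior of a convex set by anticoncentration, a device familiar from pseudorandomness for polytopes \cite{HKM}. This makes the conclusion exact.

The results have limits. They concern the uniqueness of $\X_0$ as a minimizer. They do not exclude post-processing of an incorrect minimizer, or objectives that depend on $\bb$. We do not claim that $\psi(p)$ or the exponent $5$ is optimal. Theorem \ref{thm:subspace} has a nonzero tolerance, and it covers only subspaces of codimension at most $cn$.

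\subsection{Organization of this paper}

Section \ref{sec:background} proves Theorem \ref{thm:factor}. Section \ref{sec:main} proves Theorem \ref{thm:compare} and deduces Theorems \ref{thm:fixed}--\ref{thm:subspace}. The technical lemmas used there are stated and proved in Section \ref{sec:lemmas}.

\subsection{Notation}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a tuple of these, and $\|g\|_q$ for the $L^q$ norm of $|g|$.

For $0<\theta<1$ and $0<p\le1$, we define two averaging operators \emph{of ratio $\theta$}. Each has the form $Tg(\omega)=\E\,g(\omega')$ and is defined at every $\omega$.
\begin{itemize}
\item For the \emph{erasure} operator, $\omega'$ is obtained by erasing each coordinate of $\omega$ independently with probability $1-\theta$. Its \emph{source} is $\nu_{\theta p}$ and its \emph{target} is $\nu_p$.
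\item For the \emph{refill} operator, each $*$ in $\omega$ independently remains with probability $(1-p)/(1-\theta p)$, and is otherwise replaced by a sample from $\nu_0$. Its source is $\nu_p$ and its target is $\nu_{\theta p}$.
\end{itemize}
In both cases, if $\omega$ has the target law then $\omega'$ has the source law. So $T$ contracts $L^q$ of the source into $L^q$ of the target. The two operators are adjoint. They preserve positive semidefiniteness and do not increase degree. In particular, if $\mu$ is $(D,\Delta)$-close to $\nu$, then $\mu_p$ is $(D,\Delta)$-close to $\nu_p$. Finally, an operator of ratio $\theta$ is a composition of $J$ operators of the same kind and of ratio $\theta^{1/J}$.

\section{Proof of Background Theorem \ref{thm:factor}}\label{sec:background}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Write $K=\pi(\mathcal B)$, where $\pi$ is affine and $\mathcal B=\{\B\in\mathcal L:\B\succeq0\}$. After restricting to the span of the ranges of the members of $\mathcal B$, we may assume that $\mathcal B$ contains a positive-definite matrix. Let $0\le\alpha\le1$ on $K$. Duality under Slater's condition gives $\Q\succeq0$ and $\gamma\ge0$ with $\alpha(\pi(\B))=\ip{\Q}{\B}+\gamma$ on $\mathcal B$. Replacing each $\B$ by $\operatorname{diag}(\B,1)$ lets us absorb $\gamma$ into $\Q$. Then $\Q$ belongs to
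\[
\mathcal Q=\{\Q\succeq0:\ip{\Q}{\B}\le1\text{ for all }\B\in\mathcal B\}.
\]
This convex set is compact because $\mathcal B$ contains a positive-definite matrix.

Compress all matrices to the span of the ranges of the members of $\mathcal Q$, and let $\Q_*$ maximize the determinant on $\mathcal Q$. Replace $\Q$ by $\Q_*^{-1/2}\Q\Q_*^{-1/2}$ and $\B$ by $\Q_*^{1/2}\B\Q_*^{1/2}$. These operations preserve $\ip{\Q}{\B}$, and now $\Q_*=\I$. Hence $\tr\B\le1$. First-order optimality gives $\tr(\Q-\I)\le0$ on $\mathcal Q$, so $\tr\Q\le R+1$. All sets involved are semialgebraic, so $\B(\y)$ and $\Q_\alpha$ can be selected semialgebraically.
\end{proof}

\section{Proofs of Main Results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:compare}}

Both inequalities rely on Lemma \ref{lem:transfer}. It says that if a semidefinite system has bounded solutions under $\nu$, and averaging preserves these solutions, then the system has approximate solutions under $\mu$. We apply it first to certificates of infeasibility and then to feasible points.

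\begin{proof}[Proof of Theorem \ref{thm:compare}]
We may assume $\Delta\le1$. Let $S=R^8$, take $\B(\y)$ from Theorem \ref{thm:factor}, and let
\[
V=\operatorname{span}\{(1,\B(\y),\y):\y\in K\}.
\]
Let $\Pi$ be the orthogonal projection onto $V$. The selections below can be made semialgebraic in $\A(\omega)$, and are then measurable.

First, we prove \eqref{first}. For $\omega\notin F'$, take the point of least norm in the closure of $\A(\omega)K$, and normalize it to a unit vector $\bl(\omega)$. This vector vanishes in the erased blocks, and $1/R\le\ip{\bl}{\A(\omega)\y}\le R^2$ on $K$. By Theorem \ref{thm:factor}, there is a $\Q(\omega)\succeq0$ of trace at most $R^2(R+1)$ such that
\begin{equation}\label{certificate}
\ip{\A(\omega)^t\bl(\omega)}{\y}-1/R=\ip{\Q(\omega)}{\B(\y)}\quad\text{for all }\y\in K.
\end{equation}
Let $\w=(1,\Q,\bl)$ off $F'$ and $\w=0$ on $F'$. Define
\[
\Phi(\omega)(t,\Q,\bl)=\Pi\big(-t/R,\ -\Q,\ \A(\omega)^t\bl\big).
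\]
If $\omega'$ is obtained from $\omega$ by erasures, then $\A(\omega)^t\bl(\omega')=\A(\omega')^t\bl(\omega')$. So \eqref{certificate} gives $\Phi(\omega)\w(\omega')=0$. Thus $\Phi\,T\w=0$ for the erasure operator $T$.

By Lemma \ref{lem:transfer}, with $\mu_p$-probability at least $1-\nu_{\theta p}(F')-\Delta-3/S$, there exist $\tilde\Q\succeq0$ and $\tilde\bl$ with $|\Phi(\omega)(1,\tilde\Q,\tilde\bl)|\le1/S$. Such an $\omega$ is not in $F$. Indeed, suppose $\y\in K$ and $\A(\omega)\y=0$. Taking the inner product with $(1,\B(\y),\y)\in V$ gives
\[
1/R\le1/R+\ip{\tilde\Q}{\B(\y)}\le(R+2)/S,
\]
which is false. Since $3/S\le1/R$, this proves \eqref{first}.

Second, we prove \eqref{second}. For $\omega\in F$, choose $\y(\omega)\in K$ with $\A(\omega)\y(\omega)=0$. Let $\w=(1,\B(\y),\y)$ on $F$ and $\w=0$ off $F$. Define
\[
\Phi(\omega)(t,\B,\y)=\big((\mathrm{Id}-\Pi)(t,\B,\y),\ \A(\omega)\y\big).
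\]
If $\omega'$ is obtained from $\omega$ by refilling, then every nonzero row of $\A(\omega)$ is a row of $\A(\omega')$. Thus $\Phi\,T\w=0$ for the refill operator $T$. By Lemma \ref{lem:transfer}, with $\mu_{\theta p}$-probability at least $\nu_p(F)-\Delta-3/S$, there is a point $(1,\tilde\B,\tilde\y)$ within $1/S$ of $V$ such that $\tilde\B\succeq0$ and $|\A(\omega)\tilde\y|\le1/S$.

We show that such an $\omega$ is in $F'$. Let $\ba$ be a unit vector and let $h=\sup_{\y\in K}\ip{\ba}{\y}$. By Theorem \ref{thm:factor}, $h-\ip{\ba}{\y}=\ip{\Q}{\B(\y)}$ on $K$ for some $\Q\succeq0$ of trace at most $2R(R+1)$. The vector $(h,-\Q,-\ba)$ is orthogonal to $V$ and has norm at most $4R^2$. Hence
\[
h-\ip{\ba}{\tilde\y}\ge\ip{\Q}{\tilde\B}-4R^2/S\ge-4R^2/S.
\]
As $\ba$ is arbitrary, $\operatorname{dist}(\tilde\y,K)\le4R^2/S$. So some $\y\in K$ has $|\A(\omega)\y|\le(1+5R^3)/S<1/R$.
\end{proof}

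\subsection{Proofs of Theorems \ref{thm:fixed} and \ref{thm:designed}}

For Theorems \ref{thm:fixed}--\ref{thm:subspace}, it suffices to prove the conclusion eventually along every sequence of parameters with $k\le m$ and $m/m_*\to0$. Along such a sequence,
\begin{equation}\label{regime}
k\le m=o(n),\qquad m\log^5R=o(k^2),\qquad \log^5R=o(k).
\end{equation}
All $o(1)$ terms below are uniform in $f$.

\begin{proof}[Proof of Theorem \ref{thm:designed}]
Fix $q\in(0,1)$, an integer $L>1/q$, and $\theta\in(\sqrt p,1)$ such that
\[
(q-1/L)^{p/\theta^2}-q\ge\psi(p)-\beta/2.
\]
Let $D=\lceil C_\theta\log^5(R^6)\rceil$, and let $\nu$ be the law of $m$ independent $\chi^2_1$ variables. For a set $\Gamma$ of $\lfloor n/L\rfloor$ coordinates, let $\x$ be a random $k$-sparse unit vector in $\R^\Gamma$. Let $\mu^\Gamma$ be the law of $(\ip{\z_i}{\x}^2)_{i\le m}$ with the $\z_i$ held fixed.

By \eqref{regime}, Lemma \ref{lem:close}(a) and Markov's inequality, with probability $1-o(1)$ the sensing vectors are such that $\mu^\Gamma$ is $(D,o(1))$-close to $\nu$ for a $1-o(1)$ fraction of the sets $\Gamma$. Also, $|\z_i|^2\le2n$ for all $i$ with probability $1-o(1)$. Neither event involves $f$. Fix sensing vectors with both properties, and then fix any objective $f$ of size at most $R$.

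We generate $\x_0$ in stages. Choose uniformly random disjoint sets $\Gamma_1,\dots,\Gamma_L$ of size $\lfloor n/L\rfloor$, then a uniform index $\ell$, and then a random $k$-sparse unit vector in $\R^{\Gamma_\ell}$. With probability $1-o(1)$, every $\mu^{\Gamma_\ell}$ is $(D,o(1))$-close to $\nu$. We condition on sets with this property. The average $\mu$ of the $\mu^{\Gamma_\ell}$ is then also $(D,o(1))$-close to $\nu$. Under this conditioning, choose a quantile $t$ with
\begin{equation}\label{quantile}
\Pr(f(\X_0)\le t)\ge q,\qquad \Pr(f(\X_0)<t)\le q.
\end{equation}

Fix $\ell$, and define
\begin{gather*}
K_\ell=\{\X\succeq0:\ \tr\X=1,\ f(\X)\le t,\ X_{aa}=0\text{ for all }a\in\Gamma_\ell\},\\
C=\{(\ip{\X}{\z_i\z_i^t})_{i\le m}:\X\in K_\ell\}\subset[0,2n]^m.
\end{gather*}
Both sets have size at most $R+n$. If $\x$ lies in another block and $f(\x\x^t)\le t$, then $\x\x^t\in K_\ell$. Hence $\mu(C)\ge q-1/L>0$.

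For partially erased data, let $I$ be the set of kept indices, let $\bb_I$ be the kept values, and let $C_I$ be the projection of $C$ onto $\R^I$. With $\eps=n^{-4}$, define the nested events
\begin{align*}
\mathrm{Near}&=\{\bb_I\in C_I+[-\eps,\eps]^I\},\\
\mathrm{In}&=\{\bb_I\in C_I\},\\
\mathrm{Deep}&=\{\bb_I\pm\eps\e_j\in C_I\text{ for all }j\in I\text{ and both signs}\}.
\end{align*}
We will apply Theorem \ref{thm:compare} twice, with $R^6$ in place of $R$. In the matrices $\A$ we cap each $b_i$ at $2n$. This has no effect under any $\mu^\Gamma$, and it changes probabilities under $\nu$ by $o(1)$. All sizes, dimensions, radii and norms below are then at most $R^6$ for large $n$.

\emph{Step 1: from sparse signals to independent data.} Take $K=\{1\}\times C$, and let the $i$th row of $\A$ be $(y_0,\y)\mapsto y_i-b_iy_0$. Then $F=\mathrm{In}$ and $F'\subset\mathrm{Near}$. By \eqref{first},
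\[
\nu_\theta(\mathrm{Near})\ge q-1/L-o(1).
\]

\emph{Step 2: moving into the interior.} The event Near is preserved by erasures. By Lemma \ref{lem:elementary}(a) with $s=p/\theta^2$, followed by Lemma \ref{lem:elementary}(b) for each $I$,
\[
\nu_{p/\theta}(\mathrm{Deep})\ge\nu_{p/\theta}(\mathrm{Near})-4m\sqrt\eps\ge(q-1/L)^{p/\theta^2}-o(1).
\]

\emph{Step 3: back to sparse signals.} Take $K=\{1\}\times C^{2m}$, and denote the copies by $\y^{j,\sigma}$ for $j\le m$ and $\sigma=\pm1$. Let the $i$th block of $\A$ consist of the $2m$ rows
\[
y_i^{j,\sigma}-\big(b_i+\sigma\eps\,1_{i=j}\big)y_0.
\]
Then $\mathrm{Deep}\subset F$. We claim that $F'\subset\mathrm{In}$. If $\bb_I\notin C_I$, there is a unit vector $\ba\in\R^I$ with $\ip{\ba}{\y-\bb_I}\le0$ for all $\y\in C_I$. Some $j\in I$ has $|a_j|\ge m^{-1/2}$. One of the points $\bb_I\pm\eps\e_j$ is therefore at distance at least $\eps m^{-1/2}>R^{-6}$ from $C_I$, so $F'$ fails. Applying \eqref{second} to $\mu^{\Gamma_\ell}$, with $p/\theta$ in place of $p$, we get
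\[
\mu^{\Gamma_\ell}_p(\mathrm{In})\ge(q-1/L)^{p/\theta^2}-o(1).
\]

The left side is the probability, given $\ell$, that some $\X\in K_\ell$ satisfies all kept measurements of $\x_0$. Such an $\X$ has $\X\x_0=0$, so it is a competitor unless $f(\X_0)<t$. We average over $\ell$ and use \eqref{quantile}. A competitor satisfying the kept measurements exists with probability at least $(q-1/L)^{p/\theta^2}-q-o(1)$, which eventually exceeds $\psi(p)-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Fix $p$ with $\psi(p)\ge1-\beta/4$. Apply Theorem \ref{thm:designed} to $\lceil2m/p\rceil$ sensing vectors, with $\beta/4$ in place of $\beta$. With probability $1-o(1)$, at least $m$ of them are kept. The first $m$ kept vectors are independent Gaussians, and $f$ does not depend on them. A competitor satisfies these $m$ measurements with probability at least $1-3\beta/4-o(1)$.
\end{proof}

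\subsection{Proof of Theorem \ref{thm:subspace}}

Here the coordinates $\omega_i$ are the vectors $\z_i$ themselves.

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
Fix $q$ small, then $L>1/q$, and then $p<1/2$ small, so that $(q-1/L)^{2p}-q\ge1-\beta/2$. Let $M=\lceil2m/p\rceil$. Generate $\x_0$ from blocks as above, condition on the blocks, and define $t$ and $K_\ell$ as before.

Let $\nu$ be the law of $M$ standard Gaussian vectors. Let $\mu$ be the law of $M$ vectors drawn from $N(0,\I-\x_0\x_0^t)$, averaged over $\x_0$. By \eqref{regime} and Lemma \ref{lem:close}(b), $\mu$ is $(D,o(1))$-close to $\nu$ for $D=\lceil C_{1/2}\log^5(R^6)\rceil$.

Fix $\ell$. Apply \eqref{first}, with $R^6$ in place of $R$, to $K_\ell$ and the rows $\X\mapsto\ip{\X}{\z_i\z_i^t}/\max(1,|\z_i|^2)$. As before, $\mu(F)\ge q-1/L$, and so $\nu_{1/2}(F')\ge q-1/L-o(1)$. By Lemma \ref{lem:elementary}(a),
\[
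\nu_p(F')\ge(q-1/L)^{2p}-o(1).
\]
With probability $1-o(1)$, at least $m$ vectors are kept and all satisfy $|\z_i|^2\le2n$. Hence, for $m$ standard Gaussian vectors, the same bound holds for the probability that some $\X\in K_\ell$ has $\ip{\X}{\z_i\z_i^t}\le2n/R^6\le1/R$ for all $i$.

This event depends only on the coordinates of the $\z_i$ outside $\Gamma_\ell$. When $\x_0$ is supported in $\Gamma_\ell$, those coordinates are standard Gaussian in the model of the theorem as well. Averaging over $\ell$ and subtracting $\Pr(f(\X_0)<t)\le q$ finishes the proof.
\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

The main lemma transfers solutions of a semidefinite system from one distribution to another. Constants written $C_\theta$ depend only on $\theta$.

\begin{lemma}\label{lem:transfer}
Let $T$ be an erasure or refill operator of ratio $\theta$, with source $\nu'$ and target $\nu''$. Let $S\ge3$. Let $\mu''$ be $(D,\Delta)$-close to $\nu''$, where $D\ge C_\theta\log^5S$ and $\Delta\le1$. Let $\w=(1_G,\Q,\bv)$ be a measurable function with at most $S$ entries, with $|\w|\le S$ and $\Q\succeq0$. Let $\Phi(\omega)$ be a linear map of operator norm at most $S$ whose entries have degree at most one. Suppose that $\Phi\,T\w=0$.

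Then, with $\mu''$-probability at least $\nu'(G)-\Delta-3/S$, there exist $\tilde\Q\succeq0$ and $\tilde\bv$ such that $|\Phi(\omega)(1,\tilde\Q,\tilde\bv)|\le1/S$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:psd} to $\Q/S$ and Lemma \ref{lem:scalar} to the other entries of $\w/S$. We obtain $\hat\w=(\hat t,\hat\Q,\hat\bv)$ of degree at most $D/2-1$, with $\hat\Q\succeq0$ everywhere and $\|\hat\w-T\w\|_4\le S^{-4}$. Norms here are with respect to $\nu''$. For any vector-valued $g$ of degree at most $D/2$, closeness gives
\begin{equation}\label{square}
\E_{\mu''}|g|^2\le\|g\|_2^2+\Delta\|g\|_4^2.
\end{equation}

Since $\Phi\hat\w=\Phi(\hat\w-T\w)$, we have $\|\Phi\hat\w\|_4\le S^{-3}$. By \eqref{square} and Markov's inequality,
\[
\mu''(|\Phi\hat\w|>S^{-2})\le2S^{-2}.
\]
Next, $1-T1_G$ takes values in $[0,1]$ and has mean $1-\nu'(G)$. So \eqref{square} gives
\[
\E_{\mu''}(1-\hat t)^2\le1-\nu'(G)+\Delta+6S^{-4}.
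\]
When $\hat t<1/S$, we have $(1-\hat t)^2\ge1-2/S$. Therefore
\[
\mu''(\hat t<1/S)\le1-\nu'(G)+\Delta+6S^{-4}+2/S.
\]
Outside these two events, $\hat\w/\hat t$ is the required point. Finally, $2S^{-2}+6S^{-4}\le1/S$.
\end{proof}

The proof above needs an approximation that is positive semidefinite at every point, because $\mu''$ may be concentrated on a $\nu''$-null set. We build it by repeatedly splitting off a square.

\begin{lemma}\label{lem:psd}
Let $T$ be an erasure or refill operator of ratio $\theta$, and let $0<\eta\le1/2$. Let $\Q$ be a measurable $\Sym^r$-valued function with $0\preceq\Q\preceq\I$. There is a function $\hat\Q$ of degree at most $C_\theta\log^5(r/\eta)$ such that $\hat\Q\succeq0$ everywhere and $\|T\Q-\hat\Q\|_4\le\eta$.
\end{lemma}

\begin{proof}
Let $J$ be the least integer with $4^{-J}\sqrt r\le\eta/2$. Write $T=T_J\cdots T_1$, where each factor has ratio $\theta^{1/J}\le1-(1-\theta)/J$. Set $\Q_0=\Q$ and
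\[
\Y_j=T_j\Q_{j-1},\qquad \Q_j=4(\Y_j-\Y_j^2).
\]
The map $y\mapsto4(y-y^2)$ preserves $[0,1]$. By induction, $\Y_j$ and $\Q_j$ lie between $0$ and $\I$. Since $T_j\Q_{j-1}=\Y_j^2+\Q_j/4$, we have
\begin{equation}\label{expansion}
T\Q=\sum_{j=1}^J4^{1-j}\,T_J\cdots T_{j+1}(\Y_j^2)+4^{-J}\Q_J.
\end{equation}
Apply Lemma \ref{lem:scalar} to the entries of $\Q_{j-1}$. This gives a symmetric $\hat\Y_j$ with $\|\Y_j-\hat\Y_j\|_8\le\eta/8$ and with degree at most $C_\theta J^4\log(Jr/\eta)$. Because $\Y_j$ has operator norm at most one,
\[
\|\Y_j^2-\hat\Y_j^2\|_4\le2\|\Y_j-\hat\Y_j\|_4+\|\Y_j-\hat\Y_j\|_8^2\le3\eta/8.
\]
Let $\hat\Q$ be the sum over $j$ in \eqref{expansion}, with $\hat\Y_j$ in place of $\Y_j$. It is positive semidefinite everywhere and has the stated degree. Its error is at most $\frac43\cdot\frac{3\eta}8+4^{-J}\sqrt r\le\eta$.
\end{proof}

The scalar approximation must be accurate in $L^8$, which orthogonal truncation does not guarantee. We use Stein's interpolation theorem \cite{Stein} in the following form. Suppose that a bounded analytic family of operators on a closed strip contracts $L^\infty$ on the lower edge and $L^2$ on the upper edge. Then it contracts $L^{2/\vartheta}$ on the line at relative height $\vartheta\in(0,1)$.

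\begin{lemma}\label{lem:scalar}
Let $T$ be an erasure or refill operator of ratio $1-\delta$, let $|g|\le1$ be measurable, and let $0<\eta\le1/2$. There is a function $\hat g$ of degree at most $C\delta^{-4}\log(1/(\delta\eta))$ with $\|Tg-\hat g\|_8\le\eta$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $T=U^{\otimes m}$, where $U$ acts on one coordinate, and let $\tau=1-\delta$. We first show that $\Var(Uh)\le\tau\Var(h)$. For erasure, we may assume $h(*)=0$. With expectations under $\nu_0$,
\[
\Var(Uh)=\tau^2\big(p\,\E h^2-p^2(\E h)^2\big)\le\tau\big(\tau p\,\E h^2-\tau^2p^2(\E h)^2\big)=\tau\Var(h).
\]
The case of refilling follows by taking adjoints.

Let $E$ map a function to its mean, and let $U(\zeta)=E+\zeta(U-E)$ for complex $\zeta$. This operator contracts $L^\infty$ for $\zeta\in[0,1]$. It contracts $L^2$ for $|\zeta|\le\rho$, where $\rho=1+\delta/2\le\tau^{-1/2}$.

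Let $\varphi$ be a polynomial that maps $[-1,1]$ into $[0,1]$ and the unit disc into $\{|\zeta|\le\rho\}$. The function $\tanh w$ is real on the real axis and has modulus at most one for $|\operatorname{Im}w|\le\pi/4$. We apply Stein's theorem on both halves of this strip, and then interpolate with the $L^2$ bound. This gives
\begin{equation}\label{stein}
U(\varphi(\tanh w))\text{ contracts $L^8$ whenever }|\operatorname{Im}w|\le\pi/16.
\end{equation}
By Fubini's theorem, tensor powers of $L^8$ contractions are $L^8$ contractions.

We use \eqref{stein} twice. First take $\varphi(s)=1-\delta s^2/2$ and $w$ imaginary. Since $\tan^2(\pi/16)>1/30$, the operator $U(1/\kappa)$ contracts $L^8$ for $\kappa=(1+\delta/60)^{-1}$. So $h=U(1/\kappa)^{\otimes m}g$ is bounded and $\|h\|_8\le1$.

Let $h=\sum_{I\subset[m]}h_I$ be the Hoeffding decomposition for the target measure. That is, $h_I$ is obtained by applying $\mathrm{Id}-E$ in the coordinates in $I$ and $E$ in the others. Define
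\[
N(\zeta)h=\big(E+\zeta(\mathrm{Id}-E)\big)^{\otimes m}h=\sum_I\zeta^{|I|}h_I.
\]
Then $Tg=N(\kappa)h$.

The argument for \eqref{stein} also applies with $U=\mathrm{Id}$, $\rho=1$ and $\varphi(s)=s^2$. The function $\operatorname{artanh}$ maps the open unit disc into $|\operatorname{Im}w|<\pi/4$. Hence
\[
H(u)=N\big(\tanh^2(\tfrac14\operatorname{artanh}u)\big)h
\]
is holomorphic for $|u|<1$ and satisfies $\|H(u)\|_8\le1$. By Cauchy's estimate, its Taylor coefficients $H_j$ satisfy $\|H_j\|_8\le1$. The argument of $N$ vanishes at $u=0$, so $H_j$ is a real combination of the $h_I$ with $|I|\le j$.

Choose $w>0$ with $\tanh^2w=\kappa$, and let $u_0=\tanh4w$. Then $H(u_0)=Tg$ and
\[
1-u_0\ge e^{-8w}=\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^4\ge\Big(\frac{\delta}{244}\Big)^4.
\]
The function $\hat g=\sum_{j\le d}u_0^jH_j$ has degree at most $d$ and error at most $u_0^{d+1}/(1-u_0)$. This is at most $\eta$ for some $d$ of the stated size.
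\end{proof}

The next lemma verifies closeness for our two measurement models. It is the source of the quantity $\min(n,k^2)$.

\begin{lemma}\label{lem:close}
Let $\x$ be a random $k$-sparse unit vector in a fixed set of $n'\ge k$ coordinates. Suppose that $D\le(k-2)/4$ and $\gamma:=200\,m\,(1/n'+D/k^2)\le1/2$.
\begin{enumerate}
\item[(a)] Let the $\z_i$ be independent standard Gaussian vectors. Given the $\z_i$, the law of $(\ip{\z_i}{\x}^2)_{i\le m}$ is $(D,\Delta)$-close to $(\chi_1^2)^{\otimes m}$, for a random $\Delta$ with $\E\Delta^2\le2\gamma$.
\item[(b)] The law of $m$ vectors drawn independently from $N(0,\I-\x\x^t)$, averaged over $\x$, is $(D,\sqrt{2\gamma})$-close to $N(0,\I)^{\otimes m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\x'$ be an independent copy of $\x$, and let $r=\ip{\x}{\x'}$. We first show that
\begin{equation}\label{overlap}
\Big\|\frac{r^2}{1-r^2}\Big\|_j\le64\Big(\frac j{n'}+\frac{j^2}{k^2}\Big)\qquad\text{for integers }1\le j\le D.
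\end{equation}
Put $t=2j$. In law, $r^2=u^2v$. Here $u$ is a coordinate of a uniform unit vector in $\R^k$, and $v\le1$ is the squared norm of $\x'$ on the support of $\x$. These two variables are independent. The moments of the beta distribution give $\|u^2\|_t\le2t/k$ and
\[
\E(1-r^2)^{-t}\le\E(1-u^2)^{-t}=\prod_{l=1}^t\frac{k-2l}{k-1-2l}\le2^t.
\]

To bound $v$, note that any $l$ given coordinates all lie in the support of $\x$ with probability at most $(k/n')^l$. Write the nonzero part of $\x'$ as $\mathbf g/|\mathbf g|$ for a standard Gaussian $\mathbf g\in\R^k$. Its norm is independent of its direction, and $\E|\mathbf g|^{2t}\ge k^t$. Expanding $v^t$ therefore gives $\|v\|_t\le\|W\|_t/k$, where $W=\sum_{a\le k}\xi_ag_a^2$ and the $\xi_a$ are independent Bernoulli variables of mean $k/n'$. Now
\[
\E e^{W/4}=\big(1+(\sqrt2-1)k/n'\big)^k\le e^{k^2/n'}.
\]
So $W/4-k^2/n'$ is stochastically dominated by a standard exponential variable, and $\|W\|_t\le4(k^2/n'+t)$. Thus $\|r^2\|_t\le8(t/n'+t^2/k^2)$. The Cauchy--Schwarz inequality gives \eqref{overlap}.

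Next, we smooth both models with a parameter $0<s<1$. In (a), replace $\ip{\z}{\x}$ by $s\ip{\z}{\x}+\sqrt{1-s^2}\,g$, with $g$ an independent standard Gaussian. By Mehler's formula, the density of one observation $b$ relative to $\chi_1^2$ is
\[
\ell_\x=\sum_{j\ge0}s^{2j}\,h_{2j}(\ip{\z}{\x})\,h_{2j}(\sqrt b),
\]
where the $h_j$ are the orthonormal Hermite polynomials. Averaging over independent $\z$ and $b$ gives $\E\,\ell_\x\ell_{\x'}=(1-s^4r^2)^{-1}$. In (b), let $\ell_\x$ be the density of $N(0,\I-s\x\x^t)$ relative to $N(0,\I)$. A Gaussian integral gives $\E\,\ell_\x\ell_{\x'}=(1-s^2r^2)^{-1/2}$. In both cases,
\[
0\le\E(\ell_\x-1)(\ell_{\x'}-1)\le r^2/(1-r^2).
\]

Write $\ell_{\x,i}$ for the density of the $i$th observation. The smoothed law has density $\sum_{I\subset[m]}G_I$, where $G_I=\E_\x\prod_{i\in I}(\ell_{\x,i}-1)$. The $G_I$ are orthogonal, and $G_I$ is orthogonal to every function of degree less than $|I|$. So the smoothed law is $(D,\Delta_s)$-close to the product law, with $\Delta_s^2=\sum_{1\le|I|\le D}\|G_I\|_2^2$. By \eqref{overlap} and $\binom mj\le(em/j)^j$,
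\[
\E\Delta_s^2\le\sum_{j=1}^D\binom mj\,\E\Big(\frac{r^2}{1-r^2}\Big)^j\le\sum_{j\ge1}\gamma^j\le2\gamma.
\]
In (b), $\Delta_s$ is not random.

Finally, let $s\to1$ along a sequence, and set $\Delta=\liminf\Delta_s$. Fatou's lemma gives $\E\Delta^2\le2\gamma$. By weak convergence, the closeness inequality holds for the original law and all sums of bounded continuous functions of at most $D$ coordinates. In particular, every marginal on $D$ coordinates has a square-integrable density with respect to the product law. Approximating each summand in $L^2$ extends the inequality to all functions of degree at most $D$.
\end{proof}

We finish with two elementary facts. The first is a special case of Finner's inequality \cite{Finner}.

\begin{lemma}\label{lem:elementary}
\begin{enumerate}
\item[(a)] If an event $G$ is preserved by erasures, then $\nu_{sp}(G)\ge\nu_p(G)^s$ for $0<s\le1$.
\item[(b)] Let $C\subset\R^d$ be convex and semialgebraic, and let $\bb$ have independent $\chi^2_1$ entries. Then
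\[
\Pr\big(\bb\in C+[-\eps,\eps]^d\big)\le\Pr\big(\bb\pm\eps\e_j\in C\text{ for all $j$ and both signs}\big)+4d\sqrt\eps.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we show that $\E_{\nu_{sp}}g^s\ge(\E_{\nu_p}g)^s$ for every $g\ge0$ that does not decrease under erasures. For one coordinate, we may normalize so that $g\le g(*)=1$. Then
\[
\E_{\nu_{sp}}g^s=1-s+s\,\E_{\nu_p}g^s\ge1-s+s\,\E_{\nu_p}g\ge(\E_{\nu_p}g)^s.
\]
Averaging over one coordinate preserves monotonicity in the others, so the general case follows by induction. Now take $g=1_G$.

For (b), an interval of length $\eps$ has $\chi_1^2$-probability at most $\sqrt\eps$. Add the segments $[-\eps,\eps]\e_j$ to $C$ one at a time. On each line parallel to $\e_j$, the $j$th step adds at most two intervals of length $\eps$. So the probability grows by at most $2d\sqrt\eps$ in total. Similarly, for each $j$ and each sign, the set $\{\bb\in C:\bb\pm\eps\e_j\notin C\}$ meets each such line within an interval of length $\eps$. These sets contribute at most another $2d\sqrt\eps$.
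\end{proof}

\end{document}
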